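# The Exponential Error Amplification of Entropy-Regularized Natural Policy Gradient Is Computationally Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization allows natural policy gradient (NPG) to optimize a log-linear policy under a coverage assumption on states alone. In the guarantee of Cayci, He and Srikant, the price is a factor $e^{R/\lambda}$ in front of the root approximation error, where $R$ is the regression radius and $\lambda$ is the temperature. We determine how far any algorithm that returns a log-linear policy can reduce this factor. Given the model, the factor $e^{\alpha R/\lambda}$ is achievable in time $N^{O(1/\alpha^2)}$ on instances of size $N$. Under the exponential time hypothesis, time $N^{\Omega(1/\alpha^2)}$ is necessary, so no polynomial-time algorithm achieves $e^{o(R/\lambda)}$. In our hard instances, every policy has concentrability coefficient at most $5$, and the compatible function approximation error is exponentially small at *every* parameter. Reaching a constant optimality gap on them is nevertheless NP-hard, with or without regularization.

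**Keywords:** reinforcement learning, natural policy gradient, compatible function approximation, computational lower bounds

## 1. Introduction

Policy gradient methods search a parametric class for a policy with a large expected reward. The objective is not concave, and global guarantees usually rest on two conditions [1, 11, 18]. The policy's own features should approximate its action values, and the sampling distribution should cover the states and actions of a good policy.

Coverage of actions is the delicate requirement, since an improving policy stops trying most of them. Cayci, He and Srikant [5] showed that entropy regularization can supply it. Their NPG with averaging keeps every action probability above $e^{-2R/\lambda}/|\mathbb A|$. Assuming only that the initial distribution covers the optimal policy's states, it converges at rate $\tilde O(1/T)$ to an error floor proportional to $e^{R/\lambda}\sqrt{\epsilon}$, where $\epsilon$ is the on-policy regression error.

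A small regularization bias calls for a small $\lambda$. The guarantee then needs an exponentially small $\epsilon$. One might hope to remove this requirement through a sharper analysis, other step-sizes, or added exploration. In this paper, we show that the obstacle lies in the optimization problem itself.

### 1.1 Main Contributions

- *Hardness under exponentially small approximation error:* We embed an arbitrary constraint satisfaction problem on $k$ variables into log-linear policy optimization. The rewards and concentrability coefficients are bounded by constants, $R=O(\sqrt k)$, and the error is $e^{-\Omega(1/\lambda)}$ at every parameter. Each assignment gives a local maximum that is a fixed point of NPG with averaging (Theorem 3.1). This result is unconditional.

- *A lower bound for all algorithms over the policy class:* Unless P = NP, no polynomial-time algorithm replaces $e^{R/\lambda}$ by $\exp((R/\lambda)^{1-\zeta})$ for any $\zeta>0$, even if it may lose arbitrary polynomial factors. Under the exponential time hypothesis (ETH), the factor $e^{\alpha R/\lambda}$ requires time $N^{\Omega(1/\alpha^2)}$ (Theorem 3.2).

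- *A matching algorithm:* The factor $e^{\alpha R/\lambda}$ is attained in time $N^{O(1/\alpha^2)}$ under the coverage assumption of [5] (Theorem 3.5). In polynomial time, the exponent in [5] can therefore be divided by any constant, and by no unbounded function of $R/\lambda$.

### 1.2 Related Work

*NPG with function approximation:* The guarantees in [1, 2, 20] avoid the factor $e^{R/\lambda}$ by assuming more, namely a small error under a comparator's distribution or a bounded state-action distribution mismatch. Naskar et al. [15] draw the regression actions from an exploratory policy and impose a one-sided condition under the comparator. Our lower bound shows that the on-policy error together with state coverage cannot replace such assumptions, however the algorithm samples. Mei et al. [14] give bandit examples in which the approximation error fails to predict whether particular policy gradient methods converge.

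*Hardness of policy optimization:* Optimizing over a restricted policy class is NP-hard in general [3, 19], and log-linear objectives can have exponentially many local maxima [6]. These results do not assume a small approximation error. The closest earlier result is that of Karimi and Tan [12], who prove hardness for softmax policies whose Q-functions are all linear. Their Q-functions use a different feature map from their policies, so the compatible error is not controlled, and they do not impose coverage. Our instances use a single feature map and satisfy both conditions.

*Origins of the techniques:* Our time bounds parallel those for proper agnostic learning of halfspaces with a margin [4, 7]. From Diakonikolas, Kane and Manurangsi [7] we take the idea of encoding $k$ selections in a vector of norm $\sqrt k$. The net in our algorithm is the perceptron cover of Zhang [21], and its planning step uses the convex formulation in [16]. Alternating binomial weights on the squares, which we use in Appendix B, underlie the dual polynomial for OR [10, 17]. The new difficulty is to keep the regression error exponentially small on all of $\mathbb R^d$, including the regions between local maxima.

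### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $h$ is the Shannon entropy, and $\mathcal D_{\mathsf{KL}}$ is the Kullback–Leibler divergence. For a function $f$ on states, $f(\mu)=\sum_s\mu(s)f(s)$.

## 2. System Model and Algorithms

### 2.1 Markov Decision Processes

Let $(\mathbb S,\mathbb A,P,r,\gamma)$ be a finite discounted Markov decision process (MDP) with rewards in $[0,r_{max}]$ and initial distribution $\mu$. At temperature $\lambda\ge0$, the values of a policy $\pi$ solve
$$V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)+\lambda h(\pi(\cdot|s)),\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').$$
The soft advantage is $A^\pi(s,a)=Q^\pi(s,a)-\lambda\log\pi(a|s)-V^\pi(s)$. The visitation distributions are
$$d^\pi_\mu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s\mid s_0\sim\mu),\qquad \rho^\pi(s,a)=d^\pi_\mu(s)\pi(a|s).$$

**Policy parameterization:** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|_2\le1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$. We call $\theta^\top\phi_{s,a}$ the *logit* of $a$ at $s$, and write $V_\theta,Q_\theta,A_\theta$ for the values of $\pi_\theta$.

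**Objective:** For $R,\lambda>0$, let $\Theta=\{\theta:\|\theta\|_2\le R/\lambda\}$. Let $\theta^*$ maximize $V_\theta(\mu)$ on $\Theta$, and put $\pi^*=\pi_{\theta^*}$. The optimality gap of any $\theta\in\mathbb R^d$ is
$$\Delta(\theta)=V_{\theta^*}(\mu)-V_\theta(\mu).$$
Comparing with the supremum over $\mathbb R^d$ would only increase the gap, so our lower bounds hold for that comparator too. Throughout, $C$ is a given upper bound on the concentrability coefficient $\|d^{\pi^*}_\mu/\mu\|_\infty$.

### 2.2 Compatible Function Approximation and NPG with Averaging

The regression loss of [5] can be written as
$$\bar L(w,\theta)=\mathbb E_{s\sim d_\mu^{\pi_\theta}}\operatorname{Var}_{a\sim\pi_\theta(\cdot|s)}\big(Q_\theta(s,a)-w^\top\phi_{s,a}\big).$$
To compare algorithms, we need an error that does not depend on a trajectory. We use
$$\bar\epsilon(R)=\sup_{\theta\in\mathbb R^d}\ \min_{\|w\|_2\le R}\bar L(w,\theta).$$
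This dominates the error along every trajectory, which makes our lower bounds stronger.

NPG with averaging starts from $\theta_0=0$. It chooses $w_t$ to minimize $\bar L(\cdot,\theta_t)$ over $\|w\|_2\le R$ and sets $\theta_{t+1}=\frac{t}{t+1}\theta_t+\frac{w_t}{\lambda(t+1)}$. The convergence theorem in [5, Section 3.1] gives
$$\min_{t<T}\Delta(\theta_t)\le e^{R/\lambda}\sqrt{\frac{2|\mathbb A|\,C\,\bar\epsilon(R)}{(1-\gamma)^3}}+\frac{2R^2(1+\log T)}{(1-\gamma)\lambda T}.\tag{2.1}$$
It is stated there for a maximizer over $\mathbb R^d$, but its proof applies to any fixed comparator. None of our proofs relies on (2.1).

**Lemma 2.1 (Local maxima are fixed points).** *Let $\lambda>0$, and let $\theta$ be a local maximizer of $V_\theta(\mu)$ on $\Theta$. Then $w=\lambda\theta$ minimizes $\bar L(\cdot,\theta)$ over $\|w\|_2\le R$, and the minimum equals $\mathbb E_{\rho^{\pi_\theta}}[A_\theta^2]$.*

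The proof is in Appendix A.

### 2.3 Error Amplification

An *instance* lists the MDP, $\mu$, the features, $\lambda>0$, $R$ and $C$ as rational numbers. Its *size* $N$ is its bit length plus
$$C+R+r_{max}+\lambda+\frac1\lambda+\frac1{1-\gamma}.$$
A polynomial in $N$ may thus depend polynomially on $|\mathbb S|$, $|\mathbb A|$, $d$ and all of these parameters.

**Definition 2.2.** An algorithm has *amplification* $\Lambda$ if there is a constant $K$ such that, for every instance and accuracy $\delta\in(0,1)$, it returns $\theta\in\mathbb Q^d$ with
$$\Delta(\theta)\le\delta+N^K\,\Lambda(R/\lambda)\sqrt{\bar\epsilon(R)}.$$

The bound (2.1) corresponds to $\Lambda(y)=e^y$.

## 3. Main Results

We first describe the hard instances. We then derive the lower bounds and give an algorithm that matches them.

### 3.1 Hard Instances with Exponentially Small Error

A *constraint satisfaction problem* (CSP) has $k\ge2$ variables with values in $[n]$, where $n\ge2$, and $q\ge1$ constraints. Constraint $c$ specifies distinct variables $i_c,j_c$ and a set $E_c\subseteq[n]^2$ of allowed pairs. For an assignment $x\in[n]^k$, let $\mathsf{unsat}(x)$ be the fraction of violated constraints.

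**Theorem 3.1 (Embedding).** *Given a CSP, let $m\ge\max\{20kn,q\}$ be a multiple of $2n$, and put*
$$\ell=m\log m,\qquad\lambda_0=\frac1{32m\lceil\log m\rceil},\qquad R=16\lceil\sqrt k\rceil,\qquad\Theta_0=\{\theta:\|\theta\|_2\le R/\lambda_0\}.$$
*In time polynomial in $m$, one can construct an MDP, an initial distribution and features, with $r_{max}=2$, $|\mathbb A|=m^4$ and $(1-\gamma)^{-1}\le m^3$. Each $\theta\in\mathbb R^d$ determines an assignment $x(\theta)$ by comparisons of its coordinates. For every $\lambda\in[0,\lambda_0]$, the following hold.*

*(a) Every policy satisfies $\|d^\pi_\mu/\mu\|_\infty\le5$.*

*(b) $\bar\epsilon(R)\le e^{-\ell/4}\le e^{-1/(256\lambda_0)}$.*

*(c) If the CSP is satisfiable, then for every $\theta\in\mathbb R^d$,*
$$\max_{\theta'\in\Theta_0}V_{\theta'}(\mu)-V_\theta(\mu)\ge\frac{\mathsf{unsat}(x(\theta))}{7}-\frac5m.$$

*(d) For every $x\in[n]^k$, there is a local maximizer $\theta$ of $V_\theta(\mu)$ on $\Theta_0$ with $x(\theta)=x$.*

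At $\lambda=\lambda_0$, Lemma 2.1 shows that these $n^k$ local maximizers are fixed points of NPG with averaging.

The proof is in Appendix B, and its idea is as follows. Each variable-value pair has a state at which the policy can *claim* a bonus $D$. One coordinate $u$ of the parameter controls both the size of the bonus and the competition for it.

- When $u\le\ell$, the bonus is exponentially small, so the Q-function is almost exactly linear up to a baseline.
- When $u>\ell$, the bonus can be large. However, at most one value of each variable is then claimed with non-negligible probability, and a linear function can fit that one claim.

In both regimes the regression error is tiny. Choosing *which* values to claim is the CSP.

### 3.2 Lower Bounds on the Amplification

ETH asserts that, for some $s>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{s\nu})$.

**Theorem 3.2 (Lower bounds).**

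*(i) Suppose P $\ne$ NP. There is an absolute constant $\delta_0>0$ such that, for every $\zeta\in(0,1)$, no algorithm with amplification $\exp(y^{1-\zeta})$ runs in time polynomial in $N$ at accuracy $\delta_0$.*

*(ii) Suppose ETH holds. There is $c_*>0$ such that, for every $\alpha\in(0,c_*]$, there is an accuracy $\delta(\alpha)>0$ at which no algorithm with amplification $e^{\alpha y}$ runs in time $O(N^{c_*/\alpha^2})$. In particular, no algorithm running in time polynomial in $N$ and $1/\delta$ has amplification $e^{o(y)}$.*

The proof is in Appendix B.5.

**Remark 3.3 (Scope).** The algorithm is given the entire MDP and may return a parameter of any norm. It can therefore simulate any exploration scheme, critic, or schedule of step-sizes and temperatures. For randomized algorithms, the same proof applies under NP $\not\subseteq$ BPP and randomized ETH, respectively.

The restriction is that the output is log-linear, as in the problem posed in [5]. An unrestricted optimal policy of an explicitly given MDP can be computed by dynamic programming.

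**Remark 3.4 (Other forms of the guarantee).** Theorem 3.1 includes $\lambda=0$. The reduction for part (i) thus shows that unregularized log-linear policy optimization is also NP-hard to constant accuracy, on instances of size $\mathrm{poly}(m)$ with $\bar\epsilon(R)\le m^{-m/4}$.

A second bound in [5, Section 3.1] grows only linearly in $R/\lambda$, but it does not vanish with the approximation error. By part (i), it cannot be sharpened to $\mathrm{poly}(N)\sqrt{\bar\epsilon(R)}$ for any polynomial-time algorithm, unless P = NP.

### 3.3 A Matching Algorithm

The factor $e^{R/\lambda}$ pays for the full range of the logits. Our algorithm guesses the optimal logits to within a small fraction of that range, plans near the guess, and fits a log-linear policy to the plan.

The distributions $\rho^\pi$ form the polytope $\mathcal O$ of vectors $\rho\ge0$ satisfying
$$\sum_a\rho(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}P(s'|s,a)\rho(s,a)\qquad\text{for all }s'.$$
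Moreover, $V^\pi(\mu)=J(\rho^\pi)$ for the concave function [16]
$$J(\rho)=\frac1{1-\gamma}\sum_{s,a}\rho(s,a)\Big(r(s,a)-\lambda\log\frac{\rho(s,a)}{\sum_{a'}\rho(s,a')}\Big).$$

> **Algorithm 1: Capped planning over a net**
>
> Inputs: $\alpha$ with $1/\alpha\in\mathbb N$, and a tolerance $\tau>0$. Set $b=\alpha R/(2\lambda)$.
>
> For every sum $\tilde\theta$ of at most $4/\alpha^2$ vectors from $\{\pm b\phi_{s,a}\}$, with repetitions allowed:
>
> 1. Choose rational caps $\kappa(s,a)$ between one and two times $Ce^{2b}\mu(s)\pi_{\tilde\theta}(a|s)$.
> 2. Find $\hat\rho$ that maximizes $J$ on $\{\rho\in\mathcal O:\rho\le\kappa\}$ to within $\tau$. Skip $\tilde\theta$ if this set is empty.
> 3. Find $\hat\theta$ that maximizes $\sum_{s,a}\hat\rho(s,a)\log\pi_\theta(a|s)$ on $\Theta$ to within $\tau/\lambda$.
>
> Evaluate each $V_{\hat\theta}(\mu)$ to within $\tau$, and return the best candidate.

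**Theorem 3.5 (Upper bound).** *Let*
$$G=2R+\frac{r_{max}+\lambda\log|\mathbb A|}{1-\gamma},\qquad\epsilon^*=\min_{\|w\|_2\le R}\bar L(w,\theta^*)\le\bar\epsilon(R).$$
*For a suitable $\tau$, Algorithm 1 runs in time $N^{O(1/\alpha^2)}\,\mathrm{polylog}(2/\delta)$ and returns $\theta\in\Theta$ with*
$$\Delta(\theta)\le\delta+\frac{2G}{\lambda}\,e^{\alpha R/\lambda}\sqrt{\frac{C\,\epsilon^*}{(1-\gamma)^3}}.$$

The proof is in Appendix C.

**Remark 3.6 (The trade-off).** Under ETH, amplification $e^{\alpha y}$ costs time $N^{\Theta(1/\alpha^2)}$ as $\alpha\to0$. The upper bound uses coverage and approximation only at $\pi^*$. The lower bound holds even with coverage of every policy and approximation at every parameter. The trade-off is therefore the same for all assumptions between these two.

## 4. Conclusion and Future Work

Under state coverage and a small on-policy approximation error, exponential amplification in $R/\lambda$ is the price of optimizing a log-linear policy in polynomial time. Under ETH, NPG with averaging is optimal in this respect, up to the constant in the exponent.

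Three questions remain. Our instances have polynomially many actions, and we do not know the exact trade-off for a fixed number of actions. Algorithm 1 uses the model, and a sample-based version with cost independent of $|\mathbb S|$ would be useful. Finally, we do not know whether a similar lower bound holds in large state spaces for algorithms whose output may leave the policy class.

## Appendix A. Proof of Lemma 2.1

The functions $A_\theta(s,a)$ and $Q_\theta(s,a)-\lambda\theta^\top\phi_{s,a}$ differ by a function of $s$, and $A_\theta(s,\cdot)$ has mean zero under $\pi_\theta(\cdot|s)$. Hence $\bar L(\lambda\theta,\theta)=\mathbb E_{\rho^{\pi_\theta}}[A_\theta^2]$. Also,
$$\nabla_w\bar L(\lambda\theta,\theta)=-2\,\mathbb E_{\rho^{\pi_\theta}}[A_\theta\nabla_\theta\log\pi_\theta]=-2(1-\gamma)\nabla_\theta V_\theta(\mu),$$
where the last equality is the policy gradient theorem [5, Section 2.2].

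Local optimality gives $\nabla_\theta V_\theta(\mu)^\top(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. Thus $\nabla_w\bar L(\lambda\theta,\theta)^\top(w-\lambda\theta)\ge0$ whenever $\|w\|_2\le R$. Convexity of $\bar L(\cdot,\theta)$ completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 The Construction

Note that $m\ge80$. Put $M=m^4$ and
$$\beta_j=4^{-m}\binom{2m}{m+j}\quad(-m\le j\le m),\qquad\frac{\gamma}{1-\gamma}=\frac{2m}{\beta_0}.$$
The weights $\beta_j$ sum to $1/2$ over odd $j$, and to $1/2$ over even $j$. Since $1/(2m+1)\le\beta_0\le1$, we have $2m\le(1-\gamma)^{-1}\le m^3$.

Write $\theta=2(u,z,\xi)$, where $u\in\mathbb R$ and $z,\xi\in\mathbb R^{[k]\times[n]}$. We specify each logit as a linear form in $(u,z,\xi)$ whose coefficient vector has norm at most $\sqrt2$. The feature is half of that vector, so its norm is at most $1$.

We use rewards in $[-1,1]$. Adding $1$ to all of them gives $r_{max}=2$ and changes neither value differences nor $\bar L$.

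There are three kinds of states. Where fewer than $M$ actions are listed, each is repeated equally often to make $M$ in total. This is possible because $2n$ and $n^2$ divide $M$.

**Switch states $g_j$, for $-m\le j\le m$.** These states are absorbing. At $g_j$, there are $j^2$ *marked* actions with logit $u/m$ and reward $1/m$. The other $M-j^2$ actions have logit $0$ and reward $0$.

**Label states $(i,v)\in[k]\times[n]$.** The actions are the pairs $(v',\sigma)\in[n]\times\{-1,1\}$.

| Action | Logit | Reward | Next state |
|---|---|---|---|
| *claim* ($v'=v$) | $z_{i,v}$ | $0$ | $g_j$ with probability $2\beta_j$, for $j$ odd |
| *pass* ($v'\ne v$) | $z_{i,v'}+\sigma u$ | $\sigma$ | $g_j$ with probability $2\beta_j$, for $j$ even |

**Constraint states $c\in[q]$.** The actions are the pairs $a=(v,v')\in[n]^2$, and all have reward $0$. If $a\in E_c$, the next state is $(i_c,v)$ or $(j_c,v')$, each with probability $1/2$. Otherwise, it is a uniformly random label state. The logit of $a$ is $\sum_sP(s|c,a)\xi_s$, where the sum is over label states.

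Finally, set
$$\mu(g_j)=\frac{\beta_j}3,\qquad\mu(i,v)=\frac1{3kn},\qquad\mu(c)=\frac1{3q}.$$
Let $x(\theta)_i$ be the smallest maximizer of $v\mapsto z_{i,v}$. All the data are rational and computable in time polynomial in $m$.

For $\lambda\le\lambda_0$, we will repeatedly use
$$\lambda m\le\frac1{32\log m},\qquad0\le\lambda h(\pi(\cdot|s))\le\lambda_0\log M\le\frac1{8m}.\tag{B.1}$$

*Proof of Theorem 3.1(a).* A constraint state can be visited only at time $0$, so its visitation ratio is $1-\gamma$. A label state is visited at most once, so its ratio is at most $3kn(1-\gamma)\le1$. The probability of ever reaching $g_j$ is at most $\beta_j/3+(2/3)\cdot2\beta_j=5\mu(g_j)$. ∎

### B.2 The Switch

The values $V_\theta(g_j)$ depend only on $u$. Define the continuation values of passing and claiming by
$$B=\gamma\sum_{j\text{ even}}2\beta_jV_\theta(g_j),\qquad B+D=\gamma\sum_{j\text{ odd}}2\beta_jV_\theta(g_j).$$
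A superscript $\circ$ denotes evaluation at $u^\circ=1/\lambda_0$.

**Lemma B.1 (Switch).** *For every $\lambda\in[0,\lambda_0]$:*

*(i) $|D|\le e^{-\ell}$ whenever $u\le\ell$;*

*(ii) $|D|\le4$ for all $u$, and $D^\circ\ge2$;*

*(iii) $V_\theta(g_j)\le V^\circ(g_j)+1/m$ for all $\theta$ and $j$.*

*Proof.* Put $t=u/m$, $y=(e^t-1)/M$ and $\psi_j(t)=\log M+\log(1+j^2y)$. This is the log-partition function at $g_j$. The marked actions have total probability $\psi_j'(t)$, and the entropy is $\psi_j(t)-t\psi_j'(t)$. Therefore
$$V_\theta(g_j)=\frac{\psi_j'/m+\lambda(\psi_j-t\psi_j')}{1-\gamma}.$$
Let $F=\beta_0^{-1}\sum_j(-1)^{j+1}\beta_j\psi_j$. Then $F(0)=0$, and the choice of $\gamma$ gives
$$D=4\big[F'(t)-\lambda m\,(tF'(t)-F(t))\big].\tag{B.2}$$

We claim that
$$\frac1{\beta_0}\sum_{j=-m}^m\frac{(-1)^j\beta_j}{1+j^2y}=\prod_{j=1}^m\frac{j^2y}{1+j^2y}.\tag{B.3}$$
Over the denominator $\prod_{j=1}^m(1+j^2y)$, the left side has a numerator of degree at most $m$. A finite difference of order $2m$ annihilates polynomials of lower degree, so $\sum_j(-1)^j\beta_jj^{2p}=0$ for $0\le p<m$. The left side thus vanishes to order $m$ at $y=0$, and its numerator is a multiple of $y^m$. Both sides tend to $1$ as $y\to\infty$, which proves (B.3).

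For $t\ne0$, we have $\psi_j'=\frac{e^t}{My}\big(1-\frac1{1+j^2y}\big)$. By (B.3) and continuity,
$$F'(t)=\frac{e^t}{M+e^t-1}\prod_{j=2}^m\frac{j^2y}{1+j^2y}\qquad\text{for all }t.\tag{B.4}$$

(i) If $t\le\log m$, then $-m^{-2}\le j^2y\le m^{-1}$. Each factor of the product in (B.4) has absolute value at most $1/m$, so $|F'(t)|\le2e^tm^{-m-3}$. On this range, it follows that
$$|F'|\le2m^{-m-2},\qquad|F|\le2m^{-m-2},\qquad|tF'|\le2m^{-m-2}\log m.$$
By (B.1) and (B.2), $|D|\le16m^{-m-2}\le e^{-\ell}$.

(ii) On $t\ge0$, (B.4) shows that $F'$ is nondecreasing with values in $[0,1]$. For $t>0$,
$$F'(t)\ge\prod_{j=1}^m\frac{j^2y}{1+j^2y}\ge1-\sum_{j=1}^m\frac1{j^2y}\ge1-\frac2y.$$
Hence $1-F'(t)\le\min\{1,4Me^{-t}\}$, and
$$0\le tF'(t)-F(t)=\int_0^t\big(F'(t)-F'(t')\big)\,dt'\le1+\log(4M)\le8\log m.$$
By (B.1) and (B.2), $4F'(t)-1\le D\le4F'(t)$ for $t\ge0$. Together with (i), this gives $|D|\le4$ everywhere. Since $e^{-t^\circ}\le m^{-32}$, it also gives $D^\circ\ge3-16m^{-28}\ge2$.

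(iii) The value of $g_0$ is constant. For $j\ne0$, put $f_j=1/m+\lambda\log j^2\le1$. If $\lambda>0$, the regularized one-step reward of any policy at $g_j$ is at most
$$\lambda\log\big(j^2e^{1/(\lambda m)}+M\big)\le f_j+\lambda Me^{-1/(\lambda m)}\le f_j+m^{-28}.$$
If $\lambda=0$, it is at most $f_j$. At $u^\circ$, the marked actions are equally likely and have total probability at least $1-m^{-28}$. The regularized one-step reward there is at least $(1-m^{-28})f_j$. Thus $V_\theta(g_j)-V^\circ(g_j)\le2m^{-28}\cdot m^3\le1/m$. ∎

### B.3 The Approximation Error

At a label state $(i,v)$, a claim has Q-value $B+D$, and a pass $(v',\sigma)$ has Q-value $B+\sigma$. The probability of claiming is
$$p_{i,v}=\frac{e^{z_{i,v}}}{e^{z_{i,v}}+\cosh u\sum_{v'\ne v}e^{z_{i,v'}}}.\tag{B.5}$$
Since $\cosh u\ge1$, we have $\sum_vp_{i,v}\le1$. Conditionally on passing, the mean of $\sigma$ is $\tanh u$. Writing $h_{i,v}$ for the entropy at $(i,v)$, we obtain
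$$V_\theta(i,v)=B+p_{i,v}D+(1-p_{i,v})\tanh u+\lambda h_{i,v}.\tag{B.6}$$

*Proof of Theorem 3.1(b).* Fix $\theta\in\mathbb R^d$, and let $x=x(\theta)$. Call variable $i$ *decided* if $u>\ell$ and $z_{i,x_i}\ge z_{i,v}+\ell/2$ for all $v\ne x_i$. Take $w=2(1,w^z,w^\xi)$, where
$$w^z_{i,v}=D\,\mathbf 1\{i\text{ is decided and }v=x_i\},\qquad w^\xi_{i,v}=\gamma\big(V_\theta(i,v)-B-\tanh u\big).$$
Then $w^\top\phi_{s,a}$ is the logit evaluated at $(1,w^z,w^\xi)$.

We have $\|w^z\|_2\le4\sqrt k$. By (B.6), $|w^\xi_{i,v}|\le5p_{i,v}+1/m$, so $\|w^\xi\|_2\le5\sqrt k+\sqrt{kn}/m\le6\sqrt k$. Therefore $\|w\|_2\le2\sqrt{1+52k}\le R$.

Consider the residual $Q_\theta(s,a)-w^\top\phi_{s,a}$. It equals $\gamma V_\theta(g_j)$ at $g_j$, and $\gamma(B+\tanh u)$ at a constraint state. Its variance is zero at these states. At $(i,v)$, the residual of the action $(v',\sigma)$ is
$$B+D\,\mathbf 1\{v'=v\}-w^z_{i,v'}.$$

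**Case 1: $u\le\ell$.** Here $w^z=0$. By Lemma B.1(i), the variance is at most $D^2\le e^{-2\ell}$.

**Case 2: $u>\ell$ and $i$ is not decided.** For every $v$, there is $v'\ne v$ with $z_{i,v'}\ge z_{i,v}-\ell/2$. By (B.5), $p_{i,v}\le e^{\ell/2}/\cosh u\le2e^{-\ell/2}$. The variance is at most $D^2p_{i,v}\le32e^{-\ell/2}$.

**Case 3: $i$ is decided.** If $v=x_i$, the residual is the constant $B$. If $v\ne x_i$, it equals $B-D$ when $v'=x_i$, and otherwise differs from $B-D$ by at most $8$. The two actions $(v',\pm1)$ have total softmax weight at most $2e^{z_{i,v'}}\cosh u$, with equality for $v'=x_i$. Hence $v'\ne x_i$ has probability at most $ne^{-\ell/2}$, and the variance is at most $64ne^{-\ell/2}$.

The variance at every state is thus at most $64ne^{-\ell/2}\le e^{-\ell/4}$. The second inequality in (b) follows from $1/\lambda_0\le64\ell$. ∎

### B.4 The Optimization Landscape

For an assignment $x$, let
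$$S_x=\{(i,x_i):i\in[k]\},\qquad\omega_c(x)=\max_aP(S_x|c,a).$$
If $x$ satisfies $c$, then $\omega_c(x)=1$. Otherwise $\omega_c(x)\le1/2$, because an allowed pair has at most one endpoint in $S_x$, and any other action reaches $S_x$ with probability $1/n$.

Define a function $U_x$ on states by
$$\begin{aligned}U_x(g_j)&=V^\circ(g_j),\\U_x(i,v)&=B^\circ+1+(D^\circ-1)\mathbf 1\{v=x_i\},\\U_x(c)&=\gamma\big(B^\circ+1+(D^\circ-1)\,\omega_c(x)\big).\end{aligned}$$
Let $\mathcal C_x$ be the closed cone of parameters with $z_{i,x_i}\ge z_{i,v}$ for all $i$ and $v$.

**Lemma B.2 (Values on a cone).**

*(i) If $\theta\in\mathcal C_x$, then $V_\theta(\mu)\le U_x(\mu)+4/m$.*

*(ii) If, in addition, $z_{i,x_i}=z_{i,v}$ for some $i$ and $v\ne x_i$, then $V_\theta(\mu)<U_x(\mu)-1/m$.*

*(iii) There is $\theta^x\in\mathcal C_x\cap\Theta_0$ with $V_{\theta^x}(\mu)\ge U_x(\mu)-1/m$.*

*Proof.* (i) Lemma B.1(iii) gives $V_\theta\le U_x+1/m$ at switch states. It also gives $B\le B^\circ+1/m$ and $B+D\le B^\circ+D^\circ+1/m$. Every label state therefore satisfies
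$$V_\theta(i,v)\le\max\{B+D,\,B+1\}+1/m\le B^\circ+D^\circ+2/m.$$

Suppose that $z_{i,v}\le z_{i,v'}$ for some $v'\ne v$, as is the case for every $v\ne x_i$. Then $p_{i,v}\le1/\cosh u$. Treating $u\le\ell$ and $u>\ell$ separately, Lemma B.1 gives $p_{i,v}|D|\le8e^{-\ell}\le1/m$. By (B.6),
$$V_\theta(i,v)\le B^\circ+1+3/m.\tag{B.7}$$
Hence $V_\theta\le U_x+3/m$ at all label states. At a constraint state,
$$V_\theta(c)\le\max_aQ_\theta(c,a)+1/m\le U_x(c)+4/m.$$

(ii) With a tie, (B.7) also applies to $(i,x_i)$. This lowers the bound in (i) by at least $(D^\circ-1)/(3kn)$, which exceeds $5/m$ because $m\ge20kn$.

(iii) Take $u=u^\circ$ and $z=\xi=2u^\circ\mathbf 1_{S_x}$. The resulting parameter $\theta^x$ has norm $2u^\circ\sqrt{1+8k}\le R/\lambda_0$. By (B.5), $1-p_{i,x_i}\le ne^{-u^\circ}$. Also, $1-\tanh u^\circ\le2e^{-2u^\circ}$ and $2\le D^\circ\le4$. Thus (B.6) gives $V_{\theta^x}\ge U_x-4ne^{-u^\circ}$ at all label states.

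At a constraint state, the logit of $a$ is $2u^\circ P(S_x|c,a)$. Under a softmax distribution on $M$ actions, the mean logit is at least the largest logit minus $\log M$. By (B.1), the next state lies in $S_x$ with probability at least $\omega_c(x)-1/(16m)$. Therefore
$$V_{\theta^x}(c)\ge U_x(c)-\frac3{16m}-4ne^{-u^\circ}\ge U_x(c)-\frac1m.$$
At switch states, $V_{\theta^x}=U_x$. ∎

*Proof of Theorem 3.1(c) and (d).* Let $x^*$ be a satisfying assignment, and let $x=x(\theta)$. The switch and label states contribute the same amount to $U_{x^*}(\mu)$ and $U_x(\mu)$. Hence
$$U_{x^*}(\mu)-U_x(\mu)=\frac{\gamma(D^\circ-1)}{3q}\sum_c\big(1-\omega_c(x)\big)\ge\frac\gamma6\,\mathsf{unsat}(x)\ge\frac{\mathsf{unsat}(x)}7.$$
Applying Lemma B.2(iii) to $x^*$ and Lemma B.2(i) to $x$ proves (c).

For (d), fix any $x$ and maximize $V_\theta(\mu)$ on the compact set $\mathcal C_x\cap\Theta_0$. By parts (ii) and (iii) of the lemma, a maximizer satisfies $z_{i,x_i}>z_{i,v}$ for all $i$ and $v\ne x_i$. It lies in the interior of $\mathcal C_x$, so it is a local maximizer on $\Theta_0$ with $x(\theta)=x$. ∎

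### B.5 Proof of Theorem 3.2

Use the instance of Theorem 3.1 with $\lambda=\lambda_0$ and $C=5$. Then $\Theta=\Theta_0$ and $R/\lambda\le2^{11}\sqrt k\,\ell$. Also, $N\le m^{c_0}$ for an absolute constant $c_0$.

Suppose an algorithm has amplification $\Lambda$, and that
$$\Lambda(R/\lambda)\le e^{\ell/16}.\tag{B.8}$$
If the CSP is satisfiable, Theorem 3.1(b) and (c) show that the output $\theta$ satisfies
$$\mathsf{unsat}(x(\theta))\le7\delta+7m^{c_0K}e^{-\ell/16}+\frac{35}m=7\delta+o(1)\qquad(m\to\infty).\tag{B.9}$$

(i) By the PCP theorem [13], in its clause-variable form, there is $\eta_0>0$ for which it is NP-hard to distinguish satisfiable CSPs from those with $\min_x\mathsf{unsat}(x)\ge\eta_0$. Take $\delta_0=\eta_0/14$.

Choose an admissible $m\ge(2^{15}\sqrt k)^{1/\zeta}$ that is polynomial in the size of the CSP and makes the $o(1)$ term smaller than $\eta_0/2$. Then
$$(R/\lambda)^{1-\zeta}\le2^{11}\sqrt k\,\ell^{1-\zeta}\le\ell/16,$$
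so (B.8) holds. Testing whether $\mathsf{unsat}(x(\theta))<\eta_0$ distinguishes the two cases. A polynomial running time would therefore imply P = NP.

(ii) ETH implies that, for some $s'>0$, 3-colorability of graphs on $\nu$ vertices cannot be decided in time $O(2^{s'\nu})$ [9]. Let $c_*\le2^{-16}$, fix $\alpha\le c_*$, and set
$$k=\lfloor2^{-30}\alpha^{-2}\rfloor,\qquad\delta(\alpha)=\frac1{7k^2}.$$
Then $\alpha R/\lambda\le\ell/16$, which is (B.8). Also, $\alpha^{-2}\le2^{31}k$.

Split the vertices of a graph into $k$ groups of size $\lceil\nu/k\rceil$, adding isolated vertices if necessary. Give each group a variable whose $n=3^{\lceil\nu/k\rceil}$ values are its colorings. For each pair of groups, add the constraint that their union is properly colored. There are $q<k^2/2$ constraints, and the CSP is satisfiable exactly when the graph is 3-colorable.

Take $m=20k^2n$. For large $\nu$, the right side of (B.9) is smaller than $1/q$. Hence $x(\theta)$ is a proper coloring whenever one exists.

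If the algorithm runs in time $O(N^{c_*/\alpha^2})$, then construction, optimization and checking together take time
$$O\big(m^{c_1(1+c_*/\alpha^2)}\big)=O\big(3^{c_1(1/k+2^{31}c_*)\nu}\big).$$
Here $c_1$ is absolute, and the implied constants may depend on $\alpha$. Since $1/k\le2^{31}c_*^2$, this time is $O(2^{s'\nu})$ for a sufficiently small $c_*$, a contradiction.

Finally, $R/\lambda\to\infty$ with $\nu$. An amplification $e^{o(y)}$ therefore satisfies (B.8) for every fixed $\alpha$ and all large $\nu$. Choosing $\alpha$ so that $c_*/\alpha^2$ exceeds the degree of the running time proves the last assertion. ∎

## Appendix C. Proof of Theorem 3.5

We use the regularized performance difference identity (see [5, Appendix B]). For any policy $\pi$ and any policy $\pi'$ with full support,
$$(1-\gamma)\big(V^\pi(\mu)-V^{\pi'}(\mu)\big)=\mathbb E_{s\sim d^\pi_\mu}\Big[\sum_a(\pi-\pi')(a|s)A^{\pi'}(s,a)-\lambda\mathcal D_{\mathsf{KL}}\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big)\Big].\tag{C.1}$$

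**Step 1: One guess is close to the optimum.** Start from $\tilde\theta=0$. While some pair satisfies $|(\theta^*-\tilde\theta)^\top\phi_{s,a}|>b$, add $\pm b\phi_{s,a}$ to $\tilde\theta$, using the sign of that inner product. Each addition decreases $\|\theta^*-\tilde\theta\|_2^2$ by more than $b^2$. Initially this quantity is at most $4b^2/\alpha^2$.

The process thus stops at a point $\tilde\theta$ that the algorithm enumerates, and there
$$e^{-2b}\le\pi^*(a|s)/\pi_{\tilde\theta}(a|s)\le e^{2b}\qquad\text{for all }s,a.$$
Fix this guess. Since $d^{\pi^*}_\mu\le C\mu$, the distribution $\rho^{\pi^*}$ satisfies the caps. Write $\hat\rho=\rho^{\hat\pi}$ and $\hat d=d^{\hat\pi}_\mu$. Then $V^{\hat\pi}(\mu)\ge V^{\pi^*}(\mu)-\tau$.

**Step 2: The plan is close to $\pi^*$.** The caps give $\hat\rho(s,a)\le2Ce^{4b}\mu(s)\pi^*(a|s)$ and $\hat d\le2Ce^{2b}\mu$. Since $(1-\gamma)\mu\le d^{\pi^*}_\mu$, Lemma 2.1 yields
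$$\mathbb E_{s\sim\hat d}\sum_a(\hat\pi+\pi^*)(a|s)\,A^{\pi^*}(s,a)^2\le Z:=\frac{4Ce^{4b}\epsilon^*}{1-\gamma}.$$

Let $\mathcal K(\theta)=\mathbb E_{s\sim\hat d}\,\mathcal D_{\mathsf{KL}}(\hat\pi(\cdot|s)\|\pi_\theta(\cdot|s))$. Any two distributions $p,p'$ satisfy
$$\sum_a\frac{(p_a-p'_a)^2}{p_a+p'_a}\le2\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2\le2\mathcal D_{\mathsf{KL}}(p\|p').$$
Apply (C.1) to $(\hat\pi,\pi^*)$ and use the Cauchy–Schwarz inequality:
$$\lambda\mathcal K(\theta^*)\le\tau+\sqrt{2\mathcal K(\theta^*)Z}\le\tau+\frac\lambda2\mathcal K(\theta^*)+\frac Z\lambda.$$
Line 3 of the algorithm minimizes $\mathcal K$ on $\Theta$ to within $\tau/\lambda$. Therefore
$$\mathcal K(\hat\theta)\le\frac{3\tau}\lambda+\frac{2Z}{\lambda^2}.$$

**Step 3: Fitting loses little value.** The function $Q_{\hat\theta}$ takes values in $[0,G-2R]$, and $|\lambda\hat\theta^\top\phi_{s,a}|\le R$. At each state, $A_{\hat\theta}(s,\cdot)$ thus ranges over an interval of length at most $G$. By (C.1) and the inequalities of Pinsker and Jensen,
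$$V^{\hat\pi}(\mu)-V_{\hat\theta}(\mu)\le\frac G{1-\gamma}\sqrt{\mathcal K(\hat\theta)/2}.$$
The final selection loses at most $2\tau$. The output $\theta$ therefore satisfies
$$\Delta(\theta)\le3\tau+\frac G{1-\gamma}\sqrt{\frac{3\tau}{2\lambda}}+\frac{G\sqrt Z}{(1-\gamma)\lambda}.$$
Choose $\tau=\delta^2/\mathrm{poly}(N)$ so that the first two terms sum to at most $\delta$. Since $2b=\alpha R/\lambda$, the last term is the stated error floor.

**Step 4: Running time.** There are at most $(2|\mathbb S||\mathbb A|+1)^{4/\alpha^2}$ guesses. Lines 2 and 3 maximize bounded, efficiently computable concave functions over a rational polytope and a ball, respectively. Linear programming decides whether the polytope is empty and finds its affine hull. The ellipsoid method [8] then solves both problems to the required accuracy in time polynomial in $N$, $1/\alpha$ and $\log(1/\tau)$. Evaluating a candidate amounts to solving a linear system. ∎
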